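# The Exact Price of Latent Structure in Transfer Learning for Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured bandit algorithms beat the Lai–Robbins regret by exploiting known relations among the arms. Park, Shin, Jun and Ok showed that a latent Lipschitz constant can be transferred from earlier tasks, given the embedding of the arms and a promise that a fixed share of the tasks are nearly as steep as possible. We drop the promise and all knowledge of the structure, count the regret of every episode, and determine the optimal leading constant. With $M=T^{\gamma}$ episodes of length $T$, it is the value of a Graves–Lai program that demands evidence $\log T$ against alternatives inside the structure and $(1-\gamma)\log T$ against all others. One algorithm attains this value for every closed structure with positive gaps and every order of the tasks, and no uniformly good algorithm improves on it. Hence $T^{1-o(1)}$ episodes are necessary and sufficient to match the oracle on all structures. We also give the exact constant when some tasks violate the structure, and when the tasks are drawn from an unknown polyhedral prior.

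## I. Introduction

In a stochastic bandit with $K$ unrelated arms, the optimal regret over $T$ rounds is of order $K\log T$ [1]. If the mean rewards are known to lie in a set $\Phi$, the constant in front of $\log T$ falls to the value of the Graves–Lai program [2], [4]. For a Lipschitz structure this value can be *scale-free*, that is, bounded in $K$ [3], [5].

The structure is seldom known, and a wrong guess can cause linear regret. Park et al. [5] therefore estimate the Lipschitz constant $L$ from earlier tasks, and they show that $O(\log T)$ tasks suffice. Their result needs a known embedding and a minimum number of pulls of every arm in every task. It also needs a *learnability* assumption: an $\alpha$-fraction of the tasks have slope close to $L$. The regret of the earlier tasks is not counted. They ask for a fully adaptive sequential method, and for one that works without the embedding.

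Behind both questions lies a more basic one: how much of the benefit of a known structure can be earned from $M$ tasks alone? We answer it with matching constants, for $M=T^{\gamma+o(1)}$.

- **Any structure, in any order (Theorems 1 and 2).** If tasks near an alternative $\nu$ occur with frequency $p$, the optimal learner gathers evidence $\log\big(T(p+1/M)\big)$ against $\nu$, to first order. Our algorithm does this knowing only $K$, $T$ and $M$.
- **Latent continuity (Corollary 1).** The optimal constant is an explicit linear program, which moves from the Lai–Robbins constant at $\gamma=0$ to the oracle constant at $\gamma=1$. Not knowing the embedding costs nothing further. Without the learnability assumption, scale-free regret takes about $T$ tasks instead of $\log T$.
- **An unknown prior (Theorem 3).** For i.i.d. tasks we prove a lower bound at every fixed prior. The same algorithm attains it at every finite mixture of densities on polytopes, for every $\gamma$.

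**Related work.** The closest work is [5]. Azar et al. [6] study sequential transfer among a known number of models and raise the question of the optimal trade-off between current and later tasks. Other work tunes UCB across tasks [7], learns a parametric prior [8], or bounds worst-case regret for particular shared structures [15], [16]. Prevost et al. [9], [10] obtain sharp constants for one target task at a known distance from a source. They note that no gain is possible if that distance is unknown [10]. Our results show that polynomially many tasks can replace such knowledge. We know of no earlier work that identifies the optimal instance-dependent constant when the structure must be learned from the learner's own episodes.

Several ingredients are borrowed. Salomon et al. [11] showed that tolerating regret $T^{a}$ in a single task scales the Lai–Robbins bound by $1-a$. The scheme of estimating, verifying and falling back on UCB appears in [12], [13]. Paying for full information at random times comes from label-efficient prediction [14] and was used across bandit tasks in [15]. The new devices are audits whose own cost sets the confidence levels, and the perturbation of the prior in Appendix D.

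## II. Preliminary

### A. Structured bandit model

An instance, or task, is a vector $\mu\in[0,1]^K$ of Bernoulli means. The number $K\ge2$ is fixed. Let $\Theta_\Delta$ be the compact set of $\mu\in[\Delta,1-\Delta]^K$ in which one arm exceeds all others by at least $\Delta$, and let $\Theta=\bigcup_{\Delta>0}\Theta_\Delta$. Write $i_\mu$ for the best arm and $\mu_*$ for its mean. A policy $\sigma$ that pulls arm $j$ a total of $n_T(j)$ times in $T$ rounds has regret
$$r(\sigma,\mu)=\sum_j(\mu_*-\mu(j))\,\mathbb E_\mu[n_T(j)].$$

A *structure* is a closed set of instances. For distinct points $x(1),\dots,x(K)$ with distances $d(i,j)$, the Lipschitz structure is
$$\Phi(L)=\{\mu:\ |\mu(i)-\mu(j)|\le L\,d(i,j)\ \ \forall i,j\}.$$

Throughout, $\ell=\log T$. Distances between instances are in the sup norm, and $B(\nu,\varepsilon)$ is the closed ball in $[0,1]^K$.

We use Hoeffding's inequality, the bounds $2(p-q)^2\le \mathrm{KL}(p\|q)\le (p-q)^2/(q(1-q))$, and three standard facts.

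- **(F1)** UCB1, started afresh and run for at most $T$ rounds, has regret at most $8K\ell/\Delta+5K$ on $\Theta_\Delta$ [17].
- **(F2)** The mean of $n$ independent Bernoulli($p$) variables equals a given value $a$ with probability at most $e^{-n\mathrm{KL}(a\|p)}$ [19].
- **(F3)** For any policy, the divergence between the laws of the history under $\mu$ and $\nu$ is $\sum_j\mathbb E_\mu[n_T(j)]\,\mathrm{KL}(\mu(j)\|\nu(j))$. For any event $E$, it is at least $\mathbb P_\mu[E]\log(1/\mathbb P_\nu[E])-\log2$ [18].

### B. Optimal regret with known structure

For $\mu\in\Theta$, the confusing instances are
$$\Psi(\mu)=\Big\{\nu\in(0,1)^K:\ \nu(i_\mu)=\mu_*,\ \max_{j\ne i_\mu}\nu(j)\ge\mu_*\Big\}.$$
For exploration rates $\eta\ge0$, put $I_\eta(\mu,\nu)=\sum_{j\ne i_\mu}\eta(j)\,\mathrm{KL}(\mu(j)\|\nu(j))$. For a function $h$ with values in $[0,1]$, define
$$V(\mu,h)=\inf_{\eta\ge0}\Big\{\sum_{j\ne i_\mu}(\mu_*-\mu(j))\,\eta(j):\ I_\eta(\mu,\nu)\ge h(\nu)\ \ \forall\nu\in\Psi(\mu)\Big\}.\tag{1}$$

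The choice $h=\mathbf 1_\Phi$ gives the Graves–Lai constant of $\Phi$. For $\Phi(L)$ this is the oracle constant $C(\mu,L)$ of [3], [5]. The choice $h\equiv1$ gives the Lai–Robbins constant $C(\mu,\infty)$, which is at most $K/(2\Delta)$ on $\Theta_\Delta$.

## III. Main Results

### A. Transfer learning model

The learner plays $M=M_T$ episodes of $T$ rounds each, on unknown tasks $\mu_1,\dots,\mu_M$. It knows $K$, $T$, $M$ and the episode boundaries. We let $T\to\infty$ with
$$\min\{1,\ \log M/\log T\}\to\gamma\in(0,1].$$
A *stream* is a choice of one deterministic task sequence for each $T$. Let $R^\pi$ be the expected total regret of algorithm $\pi$ on a stream. Let $R^\pi(P)$ be its expected total regret on i.i.d. tasks with prior $P$.

We call $\pi$ *uniformly good* if, for every $\Delta>0$,
$$\sup_{P\text{ on }\Theta_\Delta}R^\pi(P)\le M\,T^{o(1)}.$$
Since $\Phi(L)=[0,1]^K$ for large $L$, this asks for subpolynomial regret per episode whatever $L$ is. The supremum matters: it covers priors under which steep tasks are rare, which the learnability assumption of [5] excludes.

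To treat structures and outliers together, fix $\Delta>0$. A *profile* is an upper semicontinuous function $h:[0,1]^K\to[1-\gamma,1]$ that equals $1-\gamma$ outside $\Theta_\Delta$. A stream in $\Theta_\Delta$ *obeys* $h$ if, for every nonempty closed set $F$,
$$\frac1M\,|\{m:\mu_m\in F\}|\le T^{\max_Fh-1+o(1)}.$$

For example, every stream in a structure $\Phi\subset\Theta_\Delta$ obeys the profile $h_\Phi$ that equals $1$ on $\Phi$ and $1-\gamma$ elsewhere. If a fraction $T^{-\beta}$ of the tasks violate $\Phi$, one uses the value $1-\min\{\beta,\gamma\}$ on $\Theta_\Delta\setminus\Phi$. The learner knows neither $\Delta$ nor $h$.

### B. Extracting the latent structure

We define an algorithm $\pi^\star$ for large $T$. Set
$$\delta=\ell^{-1/8},\quad n_0=\lceil\ell^{1/2}\rceil,\quad n_1=\lceil\ell^2\rceil,\quad A=e^{\sqrt\ell},\quad H=\lfloor\min\{M,T\}/A\rfloor .$$
Then $A=T^{o(1)}$ exceeds every power of $\ell$, and $H=T^{\gamma+o(1)}$. Partition $[0,1]^K$ into $\lceil1/\delta\rceil^K$ *cells* of side at most $\delta$.

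A *monitor* is a pair $q=(i,X)$ of an arm and a set $X\subset[0,1]$. Running $q$ means pulling arm $i$ repeatedly. It raises an *alarm* at the first $n$ for which the mean of these $n$ rewards is farther than $2\ell/\sqrt n$ from $X$. Let $Y$ be this time, and put
$$y_q(\nu)=\mathbb E_\nu\min\{Y,H\}.$$
The $K$ *silent* monitors $(i,[0,1])$ are always available and never raise an alarm. The other monitors are needed only for Theorem 3.

**Warm-up.** In each of the first $\lceil\ell\rceil$ episodes, run UCB1 and record the most played arm $i$ and its empirical mean $z$. A record $(i,z)$ creates the *anchored* monitor $(i,\{z\})$ if another record $(i,z')$ has $|z-z'|\le2\ell/\sqrt T$. Give each monitor $q$ and cell $b$ a score $S(q,b)=0$.

Each later episode is, independently, an audit with probability $1/A$ and regular otherwise.

**Audit episode.**

1. Pull each arm $n_1$ times. Let $b$ be the cell containing the vector of empirical means.
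2. For each monitor $q$, with probability $e^{-S(q,b)}$, run $q$ for $\min\{Y,H\}$ pulls and add $(A/M)\min\{Y,H\}$ to $S(q,b)$.
3. Finish with UCB1.

The first two steps take $o(T)$ rounds.

**Regular episode.**

1. Pull each arm $n_0$ times. Let $\hat\mu$ be this *pilot* estimate and $i$ its best arm.
2. Select an anchored monitor $q=(i,\{z\})$ with $|z-\hat\mu(i)|\le2\delta$, provided that one exists and that fewer than $\sqrt\delta M$ alarms have occurred in regular episodes. Otherwise select the silent monitor of arm $i$. Set
$$\theta_q(\nu)=\log(AT/H)+\max\{S(q,b):\ \mathrm{dist}(\nu,b)\le\delta\}.$$
3. Choose integers $n(j)\in[n_0,n_1]$, with $n(i)=n_1$, that minimize $\sum_j(\hat\mu(i)-\hat\mu(j))\,n(j)$ subject to
$$\sum_jn(j)\,\mathrm{KL}(a(j)\|\nu(j))\ge\theta_q(\nu)\tag{2}$$
for all $a\in B(\hat\mu,2\delta)$ and all $\nu\in[0,1]^K$ with $\max_{j\ne i}\nu(j)\ge\nu(i)$.
4. If this is feasible, draw $n(j)$ new rewards from each arm $j$. If their vector of means lies in $B(\hat\mu,2\delta)$, *commit*: run $q$ until an alarm or the end of the episode.
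5. If there is no commitment, or after an alarm, finish with UCB1.

**Theorem 1.** *For every $\Delta>0$, algorithm $\pi^\star$ has regret $O(M\log T)$ uniformly over task sequences in $\Theta_\Delta$, so it is uniformly good. Moreover, let $h$ be a profile and $Z=\Theta_\Delta\cap\{h=1\}$. Let $c$ be continuous on $\Theta_\Delta$, with $c\ge V(\cdot,h)$ on $Z$. Then on every stream that obeys $h$,*
$$R^{\pi^\star}\le\sum_{m=1}^Mc(\mu_m)\log T+o(M\log T).\tag{3}$$

*Proof.* See Section III-E. ∎

The function $V(\cdot,h)$ is upper semicontinuous (Appendix B). It is therefore the pointwise infimum on $Z$ of the admissible functions $c$.

### C. Lower bound on regret

**Theorem 2.** *Let $h$ be a profile and $c:\Theta_\Delta\to\mathbb R$ any function. Suppose that a uniformly good algorithm satisfies (3) on every stream that obeys $h$ and takes values in $\{h>1-\gamma\}$. Then $c\ge V(\cdot,h)$ on $Z$.*

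The algorithm here may be designed for the given $h$. Thus every continuous guarantee that some uniformly good algorithm achieves for some profile is achieved by the single algorithm $\pi^\star$.

For latent continuity the constant is explicit. Put $\nu^j(k)=\max\{\mu(k),\ \mu_*-L\,d(k,j)\}$, and let $C_\gamma(\mu,L)$ be the value of the linear program
$$\begin{aligned}\min_{\eta\ge0}\ &\sum_{j\ne i_\mu}(\mu_*-\mu(j))\,\eta(j)\\ \text{s.t. }\ &I_\eta(\mu,\nu^j)\ge1\ \text{ and }\ \eta(j)\,\mathrm{KL}(\mu(j)\|\mu_*)\ge1-\gamma\quad\forall j\ne i_\mu .\end{aligned}\tag{4}$$

**Corollary 1.** *For every embedding, every $L,\Delta>0$ and every stream in $\Phi(L)\cap\Theta_\Delta$, algorithm $\pi^\star$ satisfies (3) with $c=C_\gamma(\cdot,L)$. Conversely, fix the embedding and $L$. If a uniformly good algorithm satisfies (3) with a function $c$ for all $\Delta$ and all such streams, then $c\ge C_\gamma(\cdot,L)$ on $\Phi(L)\cap\Theta$.*

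Both results are proved in Appendix C.

**Remark 1 (Number of tasks).** We have $C_1(\mu,L)=C(\mu,L)$, so $T^{1-o(1)}$ episodes match the oracle that knows both $L$ and the embedding. On the other hand, Lemmas 3 and 4 show that a uniformly good learner pays $((1-\gamma)C(\mu,\infty)-o(1))\log T$ per episode even if all tasks equal $\mu$. These lemmas also hold for $\gamma=0$. So without a learnability assumption, $T^{o(1)}$ tasks do not improve the leading constant at all.

### D. Tasks from an unknown prior

Theorem 2 concerns guarantees over all streams with a given profile. At one fixed prior a learner can sometimes do better, because confusing tasks may reveal themselves during exploitation.

Let $P$ be a prior on $\Theta_\Delta$ and $\mu\in\operatorname{supp}P$. Let $P^\mu_\rho$ be the law of $\xi\sim P$ given $|\xi(i_\mu)-\mu_*|\le\rho$. For $\nu\in\Psi(\mu)$, define
$$\kappa(\mu,\nu)=\lim_{\varepsilon\downarrow0}\ \limsup_{\rho\downarrow0}\frac{\log P^\mu_\rho(B(\nu,\varepsilon))}{\log\rho}\in[0,\infty],$$
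$$h_\mu(\nu)=1-\gamma\min\{1,\ \kappa(\mu,\nu)/2\},\qquad \Gamma_\gamma(P)=\int V(\mu,h_\mu)\,dP(\mu).$$
The integrand is universally measurable, since $\kappa$ is Borel and (1) may be restricted to rational $\eta$.

Call $P$ *polyhedral* if it is a finite mixture of distributions on polytopes of any dimensions, each with a density bounded above and away from zero on its polytope. Examples are all finitely supported priors and the uniform prior on $\Phi(L)\cap\Theta_\Delta$.

**Theorem 3.** *(i) For every prior $P$ on $\Theta_\Delta$ and every uniformly good $\pi$,*
$$\liminf_{T\to\infty}\frac{R^\pi(P)}{M\log T}\ge\Gamma_\gamma(P).$$
*(ii) For every polyhedral prior $P$ on $\Theta_\Delta$, we have $R^{\pi^\star}(P)/(M\log T)\to\Gamma_\gamma(P)$.*

The proof is in Appendices D and E. For polyhedral priors, only the levels $1$, $1-\gamma/2$ and $1-\gamma$ occur.

When $M\ge T$, the proof of (i) does not need uniform goodness. It therefore also applies to a learner that knows $P$. Hence $T^{1-o(1)}$ episodes suffice for $\pi^\star$ to match the Bayes-optimal policy of any polyhedral prior, up to $o(\log T)$ per episode.

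### E. Proof of Theorem 1

Let $G(\hat\mu,\theta)$ be the optimal value in step 3 of a regular episode when the threshold is $\theta$. Set it to $Kn_1$ if (2) is infeasible. It is nondecreasing in $\theta$. The main step is to show that audits and wrong commitments are negligible.

**Lemma 1.** *Let the tasks be independent, with laws on $\Theta_\Delta$ whose average is $\bar P$. Put*
$$\bar\theta_q(\nu)=\log\frac{2A^2T}{H}+\log\Big(1+\int_{B(\nu,3\delta)}y_q\,d\bar P\Big).$$
*Let $\mathcal M$ be the set of regular episodes with $\|\hat\mu_m-\mu_m\|\le\delta$, and let $q_m$ be the monitor selected in episode $m$. Then, uniformly over the laws,*
$$R^{\pi^\star}\le(1+o(1))\ \mathbb E\sum_{m\in\mathcal M}G(\hat\mu_m,\bar\theta_{q_m})+o(M\ell).$$

**Lemma 2.** *Let $\mu\in\Theta$ and $h:[0,1]^K\to[0,1]$. Along a sequence of $T$, suppose that $\hat\mu_T\to\mu$ and*
$$\lim_{\varepsilon\downarrow0}\ \limsup_T\ \sup_{B(\nu,\varepsilon)}\theta_T/\ell\le h(\nu)\quad\text{for every }\nu.\tag{5}$$
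*Then $\limsup_T G(\hat\mu_T,\theta_T)/\ell\le V(\mu,h)$.*

The lemmas are proved in Appendices A and B. Apply Lemma 1 with point masses, so that $\bar P$ is the empirical distribution of the tasks. Since $y_q\le H$,
$$\bar\theta_q(\nu)\le\theta_T(\nu):=\log(2A^2)+\log\big(T/H+T\bar P(B(\nu,3\delta))\big).\tag{6}$$
In particular $\theta_T\le(1+o(1))\ell$. Lemma 2 with $h\equiv1$ and the compactness of $\Theta_\Delta$ give $G=O(\ell)$ uniformly on $\mathcal M$. This proves the first claim.

Now let the stream obey $h$. Then
$$\sup_{B(\nu,\varepsilon)}\theta_T/\ell\le\max_{B(\nu,2\varepsilon)}h+o(1),$$
so (5) holds by upper semicontinuity.

Fix $\zeta>0$. We claim that there is an open set $U\supset Z$ such that, for large $T$,
$$G(\hat\mu,\theta_T)\le(c(\mu)+\zeta)\,\ell\quad\text{whenever }\mu\in U\cap\Theta_\Delta\text{ and }\|\hat\mu-\mu\|\le\delta.$$
Otherwise there would be violations with $T\to\infty$ and with $\mu$ converging to a point of $Z$. This contradicts Lemma 2 and the continuity of $c$.

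On the compact set $\Theta_\Delta\setminus U$ we have $\max h<1$. So it contains $o(M)$ of the tasks, and each of them contributes $O(\ell)$. Summing over episodes and letting $\zeta\downarrow0$ gives (3). ∎

## IV. Examples

**A cluster of similar arms.** Let arm 1 have mean $\mu_*$ and lie far from the other arms. Let those have mean $a$ and mutual distances $w/L$, where $0<w<\mu_*-a$. Put $u=\mathrm{KL}(a\|\mu_*)$ and $v=\mathrm{KL}(a\|\mu_*-w)$. By symmetry, (4) gives
$$C_\gamma(\mu,L)=(K-1)(\mu_*-a)\max\Big\{\frac{1-\gamma}{u},\ \frac1{u+(K-2)v}\Big\}.$$
The oracle constant is bounded in $K$, but for each $\gamma<1$ the optimal constant grows linearly in $K$. The oracle is matched exactly when $\gamma\ge1-u/(u+(K-2)v)$.

**A recurring task.** Let $K=2$. Let $P$ put mass $1/2$ on $\mu=(1/2,1/4)$ and spread the rest uniformly on $[0.4,0.6]\times[0.7,0.8]$. The confusing instances in the rectangle have $\kappa=1$, so
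$$V(\mu,h_\mu)=\frac14\max\Big\{\frac{1-\gamma}{\mathrm{KL}(0.25\|0.5)},\ \frac{1-\gamma/2}{\mathrm{KL}(0.25\|0.7)}\Big\}.$$
At $\gamma=1$, this is half the Graves–Lai constant of the support of $P$.

## V. Conclusion

We have determined, to first order, how much of a latent structure $M$ tasks allow a learner to exploit. Each alternative must be ruled out at a level set by its frequency, and no frequency can be certified to be far below $1/M$.

The results are asymptotic, with fixed $K$ and gaps bounded away from zero. We have not optimized the lower-order terms or the computation. It remains open to find the sharp constant when $K$ grows with $T$, and to decide whether one algorithm can attain the bound of Theorem 3(i) at every prior.

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[2] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

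[3] S. Magureanu, R. Combes, and A. Proutiere, "Lipschitz bandits: Regret lower bounds and optimal algorithms," *COLT*, 2014.

[4] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

[5] H. Park, S. Shin, K.-S. Jun, and J. Ok, "Transfer learning in bandits with latent continuity," arXiv:2102.02472, 2021.

[6] M. G. Azar, A. Lazaric, and E. Brunskill, "Sequential transfer in multi-armed bandit with finite set of models," *NeurIPS*, 2013.

[7] M. Jedor, J. Louëdec, and V. Perchet, "Lifelong learning in multi-armed bandits," arXiv:2012.14264, 2020.

[8] B. Kveton et al., "Meta-Thompson sampling," *ICML*, 2021.

[9] A. Prevost, T. Mathieu, and O.-A. Maillard, "Asymptotically optimal problem-dependent bandit policies for transfer learning," arXiv:2509.19098, 2025.

[10] A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard, "Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds," arXiv:2610.21582, 2026.

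[11] A. Salomon, J.-Y. Audibert, and I. El Alaoui, "Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem," *JMLR*, 2013.

[12] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[13] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," *ICLR*, 2023.

[14] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[15] M. Azizi et al., "Non-stationary bandits and meta-learning with a small set of optimal arms," arXiv:2202.13001, 2022.

[16] T. Duong, Z. Wang, and C. Zhang, "Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity," arXiv:2612.02637, 2026.

[17] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, 2002.

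[18] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Ch. 11, Wiley, 2006.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

## Appendix A: Proof of Lemma 1

The warm-up costs $O(\ell^2)=o(M)$, and we condition on its outcome. The notation $\tilde O$ hides powers of $\ell$. There are $\tilde O(1)$ pairs $(q,b)$, and $\tilde O(1/A)\to0$.

**Bound on the scores.** Let $p_b(\nu)$ be the probability that an audit of task $\nu$ selects cell $b$. If $\mathrm{dist}(\nu,b)>\delta$, then $p_b(\nu)\le2Ke^{-2n_1\delta^2}\le1/(2T)$.

Every increment $t$ of a score is at most $AH/M\le1$, so $e^{S+t}-e^S\le2te^S$. Given the past and $\mu_m=\nu$, the expected increase of $e^{S(q,b)}$ in episode $m$ is therefore at most
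$$\frac{p_b(\nu)}{A}\,e^{-S(q,b)}\cdot2e^{S(q,b)}\,\frac AM\,y_q(\nu)=\frac{2p_b(\nu)\,y_q(\nu)}M .$$
Summing over $m$ shows that the final scores satisfy
$$\mathbb E\,e^{S(q,b)}\le W(q,b):=2+2\int_{\mathrm{dist}(\nu,b)\le\delta}y_q\,d\bar P\le2+2T.\tag{7}$$

By Markov's inequality, with probability $1-\tilde O(1/A)$ all final scores satisfy $e^{S(q,b)}\le AW(q,b)$. Scores never decrease, so on this event $\theta_q\le\bar\theta_q$ in every episode.

**Cost of audits.** Let $N$ be the total number of monitor pulls made in audits. By construction,
$$N=\frac MA\sum_{q,b}S(q,b).$$
Jensen's inequality and (7) give $\mathbb E\,S(q,b)=O(\ell)$, so $\mathbb EN=\tilde O(M/A)$. The remaining pulls cost $O(\ell^2)$ per audit. Hence all audits together cost $o(M)$.

**Cost of wrong commitments.** Condition on the past and on $\mu_m=\nu$. Put
$$J_m=\frac1A\sum_qy_q(\nu)\min_{b:\ \mathrm{dist}(\nu,b)\le\delta}e^{-S(q,b)}.$$

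Suppose that the pilot selects an arm $i\ne i_\nu$ and a monitor $q$. Then (2) applies to $\nu$. The new means take at most $(n_1+1)^K$ values. By (F2), the probability of committing is at most $(n_1+1)^Ke^{-\theta_q(\nu)}$.

A commitment uses fresh rewards, and its expected length is at most $\mathbb E_\nu\min\{Y,T\}\le(T/H)\,y_q(\nu)$. By the definition of $\theta_q$, wrong commitments cost $\tilde O(J_m)$ in episode $m$.

On the other hand, episode $m$ is an audit with probability $1/A$. An audit selects a cell within $\delta$ of $\nu$ with probability at least $1/2$. So the conditional expected contribution of episode $m$ to $N$ is at least $J_m/2$. The total cost of wrong commitments is thus $\tilde O(\mathbb EN)=o(M)$.

**Remaining costs.** Each pilot costs at most $Kn_0=o(\ell)$. Apart from a wrong commitment, a regular episode has expected cost $O(\ell^2)$, whatever happens before UCB1 starts. The pilot or the new means miss $\mu_m$ by more than $\delta$ with probability at most $4Ke^{-2n_0\delta^2}=o(\ell^{-2})$. These events therefore cost $o(M)$ in total.

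Outside these events, the pilot identifies the best arm. If (2) is feasible, the algorithm commits to that arm, and the new samples cost at most $G(\hat\mu_m,\theta_{q_m})/(1-2\delta/\Delta)$. If (2) is infeasible, UCB1 costs $O(\ell)\le Kn_1=G$.

There are at most $\sqrt\delta M+1$ alarms in regular episodes, and each is followed by regret $O(\ell)$. Finally, replacing $\theta_q$ by $\bar\theta_q$ costs at most $MKn_1\cdot\tilde O(1/A)=o(M)$. ∎

## Appendix B: Proof of Lemma 2

For large $T$, the best arm of $\hat\mu_T$ is $i=i_\mu$. Let $\eta$ be feasible in (1), let $\zeta>0$, and take $n(j)=\lceil(\eta(j)+\zeta)\ell\rceil$ for $j\ne i$. It suffices to show that this choice satisfies (2) for large $T$.

Suppose not. Along a subsequence there are violating pairs $(a_T,\nu_T)\to(\mu,\nu)$. By (5), the left side of (2) at these pairs is at most $(h(\nu)+o(1))\ell$. Since $n(i)\ge\ell^2$, this forces $\nu(i)=\mu_*$.

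Lower semicontinuity of KL gives $I_{\eta+\zeta}(\mu,\nu)\le h(\nu)$. All divergences are then finite, so $\nu\in(0,1)^K$ and $\nu\in\Psi(\mu)$. But then $I_{\eta+\zeta}(\mu,\nu)>I_\eta(\mu,\nu)\ge h(\nu)$, a contradiction. ∎

If $h$ is upper semicontinuous, the same argument shows that $\eta+\zeta$ is feasible in (1) for all $\mu'$ near $\mu$. Hence $V(\cdot,h)$ is upper semicontinuous.

## Appendix C: Proofs of Theorem 2 and Corollary 1

Run a uniformly good $\pi$ on i.i.d. tasks from a prior $P$ on $\Theta_\Delta$, which may depend on $T$. Pick an episode uniformly at random. Let $\sigma$ be the single-episode policy that $\pi$ uses there, given the earlier history. The current task is independent of $\sigma$, so
$$R^\pi(P)/M=\mathbb E_P\int r(\sigma,\mu)\,dP(\mu).\tag{8}$$
We write "whp" for "with probability tending to one under $P$".

Fix $\mu\in\Theta$. Say that $\nu\in\Psi(\mu)$ is *guarded at level $\lambda$* if the following holds. For every $\varepsilon>0$ there is $\Delta'>0$ such that, whp, some $\nu'\in\Theta_{\Delta'}\cap B(\nu,\varepsilon)$ satisfies
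$$i_{\nu'}\ne i_\mu,\qquad|\nu'(i_\mu)-\mu_*|\le T^{-1/2},\qquad r(\sigma,\nu')\le T^{1-\lambda+\varepsilon}.$$

**Lemma 3.** *For $h:\Psi(\mu)\to[0,1]$ and $\zeta>0$, there is a finite set $\Lambda\subset\Psi(\mu)$, depending only on $(\mu,h,\zeta)$, with the following property. If each $\nu\in\Lambda$ is guarded at level $h(\nu)$, then $r(\sigma,\mu)>(V(\mu,h)-\zeta)\ell$ whp.*

*Proof.* The set $\mathcal N$ of rates $\eta\ge0$ with objective at most $V(\mu,h)-\zeta$ is compact. Each of its points violates a constraint of (1). By continuity and compactness, there are a finite $\Lambda$ and $\varepsilon>0$ such that each $\eta\in\mathcal N$ has a $\nu\in\Lambda$ with
$$I_\eta(\mu,\nu')<h(\nu)-2\varepsilon\quad\text{for all }\nu'\in B(\nu,\varepsilon).\tag{9}$$

Whp, $\sigma$ has a witness $\nu'$ for every $\nu\in\Lambda$. Suppose that such a $\sigma$ has $r(\sigma,\mu)\le(V(\mu,h)-\zeta)\ell$. Then $\eta(j)=\mathbb E_\mu[n_T(j)]/\ell$ defines a point of $\mathcal N$. Take the corresponding $\nu$ and its witness $\nu'$.

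The event $E=\{n_T(i_\mu)\ge T/2\}$ satisfies
$$\mathbb P_\mu[E]=1-O(\ell/T),\qquad\mathbb P_{\nu'}[E]\le2T^{-h(\nu)+\varepsilon}/\Delta'.$$
Arm $i_\mu$ contributes at most $T\,\mathrm{KL}(\mu_*\|\nu'(i_\mu))=O(1)$ to the divergence. So (F3) gives $I_\eta(\mu,\nu')\ge h(\nu)-\varepsilon-o(1)$, which contradicts (9) for large $T$. ∎

**Lemma 4.** *Every $\nu\in\Psi(\mu)$ is guarded at level $1-\gamma$.*

*Proof.* Slightly raise a largest coordinate of $\nu$ other than $i_\mu$. This gives a fixed $\nu'\in\Theta\cap B(\nu,\varepsilon)$ with $\nu'(i_\mu)=\mu_*$ and $i_{\nu'}\ne i_\mu$.

Let $Q$ draw $\nu'$ with probability $p=1/(M\ell)$ and draw from $P$ otherwise. The laws of $\sigma$ under $P$ and $Q$ differ by at most $Mp=1/\ell$ in total variation. Uniform goodness and (8) give $p\,\mathbb E_Q\,r(\sigma,\nu')\le T^{o(1)}$. By Markov's inequality, whp
$$r(\sigma,\nu')\le\min\{T,\ MT^{\varepsilon/2}\}\le T^{\gamma+\varepsilon}.\qquad∎$$

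**Proof of Theorem 2.** Fix $\mu\in Z$ and $\zeta>0$, and take $\Lambda$ from Lemma 3. Let $\Lambda'=\{\nu\in\Lambda:h(\nu)>1-\gamma\}$, which is a subset of $\Theta_\Delta$. Let $P$ give mass $T^{h(\nu)-1}/\ell$ to each $\nu\in\Lambda'$ and the remaining mass to $\mu$.

By (8), uniform goodness and Markov's inequality, each $\nu\in\Lambda'$ is guarded at level $h(\nu)$, with itself as witness. Lemma 4 covers the rest of $\Lambda$. Thus
$$R^\pi(P)\ge(V(\mu,h)-\zeta-o(1))\,M\ell.$$

The expected number of occurrences of each $\nu\in\Lambda'$ is at least a positive power of $T$. By Chernoff's bound, with probability $1-o(1/T)$ no such count exceeds twice its mean. The complementary event contributes $o(M)$ to the regret.

So for each large $T$, some sequence with counts at most twice their means has regret at least $R^\pi(P)-o(M)$. These sequences form a stream that obeys $h$ and lies in $\{h>1-\gamma\}$. On it, $\sum_mc(\mu_m)=(c(\mu)+o(1))M$. Now (3) gives $c(\mu)\ge V(\mu,h)-\zeta$. ∎

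**Proof of Corollary 1.** On $\Theta_\Delta$, the optimal solutions of (4) are bounded. Each constraint has a coefficient of at least $2\Delta^2$, so adding a constant to all rates gives uniform slack. The value is therefore continuous in the coefficients, and hence in $\mu$.

Let $h=h_{\Phi(L)\cap\Theta_\Delta}$, and let $\eta$ be feasible in (4). Any $\nu\in\Psi(\mu)$ has $\nu(j)\ge\mu_*$ for some $j\ne i_\mu$, so $I_\eta(\mu,\nu)\ge1-\gamma$. If also $\nu\in\Phi(L)$, then $\nu(k)\ge\mu_*-L\,d(k,j)$ for all $k$, so $I_\eta(\mu,\nu)\ge I_\eta(\mu,\nu^j)\ge1$. Thus $V(\mu,h)\le C_\gamma(\mu,L)$, and Theorem 1 applies.

Conversely, fix $\mu\in\Phi(L)\cap\Theta$ and a small $\varepsilon>0$. For small enough $\Delta$, the instances
$$\nu^{j,\varepsilon}(k)=\max\{\mu(k),\ \mu_*+\varepsilon-L\,d(k,j)\},\qquad j\ne i_\mu,$$
lie in $\Psi(\mu)\cap\Phi(L)\cap\Theta_\Delta$. Raising only $\mu(j)$ to $\mu_*$ gives an element of $\Psi(\mu)$ that enforces the second constraint of (4). By Theorem 2, $c(\mu)$ is at least the value of (4) with $\nu^{j,\varepsilon}$ in place of $\nu^j$. Let $\varepsilon\downarrow0$. ∎

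## Appendix D: Proof of Theorem 3(i)

Pass to a subsequence that attains the lower limit. We may assume that $R^\pi(P)=O(M\ell)$ along it. Set
$$\rho=\frac{1}{\ell\sqrt{\min\{M,T\}}}.$$
The idea is that a learner with this little regret cannot notice a change of size $\rho$ in the means of suboptimal arms, even if a constant share of all tasks is changed.

**A perturbed prior.** Fix an arm $i$, with marginal $P_i$. Draw $\mu\sim P$, and then draw $\xi\sim P$ conditioned on $|\xi(i)-\mu(i)|\le\rho$. At a point whose $i$-th coordinate is $y$, the law of $\xi$ has density with respect to $P$ equal to
$$\int_{|z-y|\le\rho}\frac{dP_i(z)}{P_i([z-\rho,z+\rho])}\le2.$$
Indeed, for $z\in[y,y+\rho]$ the denominator is at least $P_i([y,y+\rho])$, and likewise on the left of $y$.

If $M<T$ and $i\ne i_\xi$, let $\xi'$ be $\xi$ with its $i$-th coordinate replaced by $\mu(i)$. Otherwise let $\xi'=\xi$. Then
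$$Q=\big(P-\tfrac12\mathrm{Law}(\xi)\big)+\tfrac12\mathrm{Law}(\xi')$$
is a prior on $\Theta_{\Delta/2}$ for large $T$.

If $M\ge T$, then $Q=P$. If $M<T$, couple the task sequences under $P$ and $Q$ so that corresponding tasks differ only in a suboptimal arm, and by at most $\rho$. The expected total number of suboptimal pulls under $P$ is at most $R^\pi(P)/\Delta$. By the chain rule and convexity, the divergence between the laws of the entire history is
$$O(\rho^2R^\pi(P))=O(1/\ell).$$
In both cases, the laws of $\sigma$ under $P$ and $Q$ differ by $o(1)$ in total variation.

**Regret near typical tasks.** Let $f_i(\sigma,\mu)=\mathbb E[r(\sigma,\xi')\mid\sigma,\mu]$, where $(\mu,\xi')$ is independent of $\sigma$. Since $\mathrm{Law}(\xi')\le2Q$, (8) gives
$$\mathbb E_Q\int f_i(\sigma,\mu)\,dP(\mu)\le2R^\pi(Q)/M\le a_T$$
for some $a_T=T^{o(1)}$. Markov's inequality and the total variation bound yield
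$$\int\mathbb P_P\big[f_i(\sigma,\mu)>\ell a_T\big]\,dP(\mu)\to0.$$
So along a further subsequence, for $P$-almost every $\mu$ and every $i$, we have $f_i(\sigma,\mu)\le\ell a_T$ whp.

**Guarded levels.** Fix such a $\mu$ and take $i=i_\mu$. Let $\nu\in\Psi(\mu)$ have $\kappa=\kappa(\mu,\nu)<2$. Then $\nu\in\operatorname{supp}P\subset\Theta_\Delta$, so $i_\nu\ne i$. For small $\varepsilon$, all tasks in $B(\nu,\varepsilon)$ have best arm $i_\nu$. By the definition of $\kappa$,
$$P^\mu_\rho(B(\nu,\varepsilon/2))\ge\rho^{\kappa+o(1)}=T^{-\gamma\kappa/2-o(1)}.$$

Hence, whp, some $\xi$ in this ball has $r(\sigma,\xi')\le T^{\gamma\kappa/2+\varepsilon}$. Moreover, $|\xi'(i)-\mu_*|$ is zero if $M<T$, and at most $\rho\le T^{-1/2}$ otherwise. So $\nu$ is guarded at level $1-\gamma\kappa/2$. Lemma 4 covers the case $\kappa\ge2$.

Lemma 3 now gives $\liminf\mathbb E_P\,r(\sigma,\mu)/\ell\ge V(\mu,h_\mu)$. Fatou's lemma and (8) complete the proof.

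When $M\ge T$, we have $Q=P$ and guarding at level $0$ is automatic. Uniform goodness is then not needed. ∎

## Appendix E: Proof of Theorem 3(ii)

By Theorem 1 and part (i), only the upper bound remains.

**Geometry of the prior.** Each marginal of $P$ is the sum of finitely many atoms and a part with bounded density. Consider a component on a polytope $D$, its slice $D_z=D\cap\{\xi(i)=z\}$, and a point $\nu\in D_z$. Let $k=\dim D-\dim D_z$. We claim that the component gives mass of exact order $\rho^k$ to
$$\{\xi\in B(\nu,\varepsilon):\ |\xi(i)-z|\le\rho\}.\tag{10}$$

The upper bound follows from Hoffman's inequality [20], which gives $\mathrm{dist}(\xi,D_z)=O(|\xi(i)-z|)$ for $\xi\in D$. For the lower bound, take a simplex of dimension $\dim D$ in $D\cap B(\nu,\varepsilon)$ with all but $k$ vertices in $D_z$. Contract those $k$ vertices toward $\nu$ by the factor $\rho$.

Let $\mathcal A$ be the finite set of atoms of the law of $(i_\mu,\mu_*)$. For almost every $\mu$, one of two cases holds, with $i=i_\mu$ and $z=\mu_*$.

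(a) The pair $(i,z)$ is not in $\mathcal A$, and $z$ is not the $i$-th coordinate of any vertex. Every nonempty slice then has $k=1$. So $\kappa(\mu,\cdot)$ is $0$ on $\Psi(\mu)\cap\operatorname{supp}P$ and infinite on the rest of $\Psi(\mu)$.

(b) The pair $(i,z)$ is in $\mathcal A$. Then $\kappa(\mu,\nu)$ is the least $k$ among the components containing $\nu$, or infinite if there is none. For small $\varepsilon$, the set (10) has mass $O(\rho^s)$, where $s=\min\{2,\kappa(\mu,\nu)\}$.

**Anchors.** With probability $1-o(1)$, the following statements all hold.

- Every record has the correct arm and error at most $\ell/\sqrt T$. This follows from (F1) and from Hoeffding's inequality with a union bound over the number of pulls.
- Every element of $\mathcal A$ occurs at least twice in the warm-up.
- No warm-up task outside $\mathcal A$ shares its best arm with another warm-up task whose best mean is within $4\ell/\sqrt T$ of its own. This fails with probability $O(\ell^3/\sqrt T)$.

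On this event, every anchor is within $\ell/\sqrt T$ of an element of $\mathcal A$, and every element of $\mathcal A$ has such an anchor.

An alarm in a regular episode then has one of three causes. The pilot may be inaccurate. The best mean may be within $4\delta$ of an atom without being equal to it. Or the monitor's sample mean may deviate by more than $\ell/\sqrt n$ for some $n\le T$. Together these have probability $O(\delta)$.

The limit of $\sqrt\delta M$ alarms is therefore reached with probability $O(\sqrt\delta)$. Since $G=O(\ell)$ in Lemma 1, all exceptional events contribute $o(M\ell)$.

**Thresholds.** In case (a), the bound (6) with $\bar P=P$ satisfies (5) with the value $1$ on $\operatorname{supp}P$ and $1-\gamma$ elsewhere. On $\Psi(\mu)$ this is $h_\mu$.

In case (b), outside the exceptional events, an accurate pilot selects a monitor $q$ anchored within $\ell/\sqrt T$ of $z$. For a task $\xi$, put $u=|\xi(i)-z|$. If $n=\lceil25\ell^2/u^2\rceil\le H$, then $q$ raises an alarm by pull $n$, except with probability $2e^{-2\ell^2}$. Hence
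$$y_q(\xi)\le27\ell^2\min\{H,u^{-2}\}.$$
For $\nu\in\Psi(\mu)$ and small $\varepsilon$,
$$\int_{B(\nu,\varepsilon)}\min\{H,u^{-2}\}\,dP\le1+\int_1^HO(t^{-s/2})\,dt=O(\ell\,H^{1-s/2}).$$
So $\bar\theta_q$ has a deterministic upper bound, depending only on $(i,z)$, that satisfies (5). Its level is $1-\gamma+\gamma(1-s/2)=h_\mu(\nu)$ on $\Psi(\mu)$, and at most $1$ elsewhere.

In either case, let $g_T(\mu)$ be the largest value of $G$, at the corresponding deterministic threshold, over the finitely many pilot values within $\delta$ of $\mu$. Lemma 2 gives $\limsup_Tg_T(\mu)/\ell\le V(\mu,h_\mu)$, and $g_T=O(\ell)$ uniformly. Lemma 1 and the reverse Fatou lemma yield
$$\limsup_{T\to\infty}\frac{R^{\pi^\star}(P)}{M\ell}\le\limsup_{T\to\infty}\int\frac{g_T}{\ell}\,dP\le\Gamma_\gamma(P).\qquad∎$$
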